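# NEAR-TIGHT BIT COMPLEXITY OF NON-CONVEX SPLIT LEARNING ON NON-IID DATA WITH A FIXED NUMBER OF CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Learning (FL) transmits model-sized vectors, whereas Split Learning (SL) transmits cut-layer activations. Their costs are usually compared by counting the messages of particular algorithms. We determine, up to logarithmic factors and for a fixed number of clients, the worst-case number of bits that the best possible protocol needs to find an $\varepsilon$-stationary point of a split model:

$$\widetilde\Theta\Big(qk+\big(d_c+q\sqrt k\big)\frac{L\Delta}{\varepsilon^2}\Big),\qquad k=\min\Big\{\frac{d_s}{q},\,n,\,\frac{\sigma^2}{\varepsilon^2}\Big\}.$$

Here $d_c$ and $d_s$ are the client-side and server-side model sizes, $q\le d_s$ is the cut width, $n$ is the number of samples and $\Delta$ bounds the initial gap. Each sample loss is $L$-smooth, and its gradient is within $\sigma$ of the global gradient. The result assumes a polynomial numerical range, $\sigma^2\ge L\Delta$, and that $q$, $d_c$ and $L\Delta/\varepsilon^2$ exceed a polylogarithmic threshold. The lower bound covers arbitrary randomized protocols with unlimited local computation. When $k=d_s/q$, the server-side cost per step is the geometric mean $\sqrt{qd_s}$, and a hybrid of FL and SL attains it.

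## 1 INTRODUCTION

There are two standard ways to train a model on data held by clients. In FL (McMahan et al., 2017), clients run the whole model and exchange parameters or gradients. In SL (Gupta & Raskar, 2018), clients run only the first layers and exchange activations and cut-layer gradients with a server. An FL message is long but summarizes a whole local dataset. An SL message is short but describes one sample.

Gao et al. (2020) asked in which settings SL outperforms FL. The paper *Convergence Analysis of Split Learning on Non-IID Data*, cited below as [SL], approaches this question from two sides. Its Theorem 1 bounds the number of rounds for non-convex objectives. Its Table 4, following Singh et al. (2019), counts the traffic in one round, which grows with the model size for FL and with $nq$ for SL.

Multiplying these quantities compares two algorithms, but does not show how much communication is necessary. A protocol might compress activations, select informative samples, train a local substitute for the server, or mix the two kinds of messages. We therefore ask: *how many bits does it take to train a split model on non-IID data, by any method?*

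**Main contributions.** We work with smooth sample losses, bounded gradient deviation and a bounded numerical range (Section 4.1).

- We prove a lower bound for all randomized protocols that depends explicitly on the cut width (Theorem 2). It needs $q\le d_s$, $\sigma^2\ge L\Delta$, and at least polylogarithmic $q$, $d_c$ and $L\Delta/\varepsilon^2$. It holds even if local computation and the downlink are free.
- We give a protocol that matches it up to logarithmic factors for a fixed number of clients (Theorem 1). The protocol may require clients to evaluate the whole model occasionally.
- Under these conditions, variance-reduced SL is optimal when the server model is large, and FL is optimal when the cut is as wide as the server model. In between, the hybrid can be polynomially cheaper than both (Section 4.3).

## 2 PRELIMINARIES AND ALGORITHM

There are $N\ge2$ clients, each holding $n/N$ samples. No statistical relation between their datasets is assumed. The parameters are $x=(x_c,x_s)\in\mathbb R^{d_c}\times\mathbb R^{d_s}$, with $d=d_c+d_s$. The objective is

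$$f(x)=\frac1n\sum_{\xi}f(x;\xi),\qquad f(x;\xi)=h\big(a(x_c;\xi),x_s\big).\tag{1}$$

The activation $a(x_c;\xi)\in\mathbb R^q$ includes the label, if there is one. Both $a(\cdot;\xi)$ and $h$ are continuously differentiable. The *architecture*, consisting of the sample space, $a$ and $h$, is known to everyone. The samples are private, and their description length is not restricted.

**Protocols.** The server and the clients exchange bits interactively. They have shared randomness and unlimited computation, and the protocol may depend on the architecture. A protocol is *successful* if, for every dataset satisfying the assumptions below, the server outputs $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$. Its cost is the largest total number of bits it sends.

We write

$$T=\frac{L\Delta}{\varepsilon^2},\qquad k_N=\min\Big\{\frac{Nd_s}{q},\,n,\,\frac{\sigma^2}{\varepsilon^2}\Big\},\qquad k=k_1 .$$

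Replacing $f(x;\xi)$ by $(L/\varepsilon^2)f(\varepsilon x/L;\xi)$ makes $L=\varepsilon=1$ and $\Delta=T$, and turns $\sigma$ into $\sigma/\varepsilon$. We call these *normalized units*.

**SL with federated refreshes.** A *split pass* is the usual SL exchange. The server sends $x_c$ to the clients that own the chosen samples. They return activations, receive cut-layer gradients, and upload their averaged client-side gradients. A split pass on $b$ samples moves $O(bq+\min\{N,b\}d_c)$ numbers.

Algorithm 1 uses split passes to track changes in the gradient. Every $\tau$ steps it recomputes the gradient in the cheapest of three ways.

---

**Algorithm 1** Split Learning with Federated Refreshes (normalized units)

Set $x^0=0$, $\tau=\lceil\sqrt{k_N}\rceil$, $b_0=\lceil512\sigma^2\ln(150T)\rceil$ and $b_1=\lceil128\tau\ln(150T)\rceil$. Samples are drawn independently and uniformly from the pooled data, using the shared randomness.

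For $t=0,\dots,\lceil11T\rceil$:

1. If $\tau$ divides $t$, compute $v^t$ by the first applicable rule.
   - If $k_N=Nd_s/q$, send $x^t$ to all clients and average their full local gradients.
   - If $k_N=n$, make a split pass on all samples at $x^t$.
   - Otherwise, make a split pass on $b_0$ samples at $x^t$.
2. If $\tau$ does not divide $t$, draw $b_1$ samples, make split passes at $x^t$ and $x^{t-1}$, and set
$$v^t=v^{t-1}+\frac1{b_1}\sum_\xi\big(\nabla f(x^t;\xi)-\nabla f(x^{t-1};\xi)\big).$$
3. If $\|v^t\|\le3/4$, output $x^t$ and stop. Otherwise set $x^{t+1}=x^t-v^t/(4\|v^t\|)$.

---

## 3 RELATED WORK

**Communication in SL.** Convergence rates for sequential training appear in [SL] and were sharpened by Li & Lyu (2025). Traffic across the cut has been reduced by quantizing activations (Wang et al., 2022) and by auxiliary losses (Han et al., 2021; Zihad et al., 2026). Systems that combine FL and SL are also known (Thapa et al., 2020; Liu et al., 2023). These works study particular algorithms.

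**Variance reduction.** The recursion and normalized step in Algorithm 1 come from SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). MARINA (Gorbunov et al., 2021) alternates rare dense messages with cheap gradient differences. Theorem 1 adapts these ideas, with split passes as the cheap messages. Our main contribution is the proof that no protocol does substantially better.

**Lower bounds.** Oracle lower bounds are known for deterministic, stochastic and finite-sum non-convex problems (Carmon et al., 2020; Arjevani et al., 2023; Fang et al., 2018; Peng et al., 2026). They do not constrain a client that knows its entire objective. Bounds for compressed non-convex optimization restrict the algorithm and the compressor (Huang et al., 2022; Tyurin, 2025). Bounds for arbitrary protocols are known for convex problems (Tsitsiklis & Luo, 1987; Vempala et al., 2020). We know of no published lower bound for arbitrary protocols that captures the dependence of non-convex training on the cut width.

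**Techniques.** We use the lifting theorem of Chattopadhyay et al. (2021). Storing both parties' encoded inputs in the search variables follows Babichenko & Rubinstein (2017) and Babichenko et al. (2019).

Hard smooth functions in low dimension were studied by Vavasis (1993) and Bubeck & Mikulincer (2020). An $\Omega(\varepsilon^{-2})$ oracle bound is now known even in constant dimension ([GD]; see also [FD]), so we do not claim low dimensionality as new. We build our own function because the reduction needs it to be linear in hidden bits, few of which matter at any point.

## 4 COMMUNICATION ANALYSIS OF SL

### 4.1 ASSUMPTIONS

**Assumption 1** (Smoothness and gap). *Every $f(\cdot;\xi)$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Bounded deviation). *For every $x$ and every sample of every client, $\|\nabla f(x;\xi)-\nabla f(x)\|\le\sigma$.*

This one parameter bounds both sampling noise and data heterogeneity. The value $\sigma=\infty$ is allowed.

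**Assumption 3** (Numerical range). *In normalized units, the following holds for some $M\ge2$, every sample and every $\|x\|\le3T+1$. The activation and its Jacobian have norm at most $M$. On the unit ball around $a(x_c;\xi)$, the map $z\mapsto\nabla h(z,x_s)$ is bounded by $M$ and is $M$-Lipschitz.*

Assumption 3 only determines how many bits are used to send a real number.

### 4.2 COMPLEXITY RESULT AND DISCUSSION

The proofs are in Appendix A. A tilde hides powers of $\log(NdTM)$.

**Theorem 1** (Upper bound). *Let Assumptions 1–3 hold, with $q\le d_s$, $\sigma\ge\varepsilon$ and $T\ge2$. With suitably rounded messages, Algorithm 1 is successful and costs*

$$\widetilde O\Big(qk_N+\big(Nd_c+q\sqrt{k_N}\big)T\Big)$$

*bits. If $d_c\le q$, the term $Nd_c$ can be omitted.*

**Theorem 2** (Lower bound). *There is an absolute constant $C$ with the following property. Put $\mathcal L=\log_2(4dT)$, and suppose that*

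$$T\ge2,\qquad \min\{q,d_c,T\}\ge\mathcal L^C,\qquad q\le d_s,\qquad \sigma^2\ge L\Delta,\qquad M\ge(dT)^C .$$

*For every $N\ge2$ and every positive multiple $n$ of $N$, there is an architecture on which every protocol that is successful under Assumptions 1–3 costs at least*

$$\mathcal L^{-C}\Big(\underbrace{qk}_{\text{start-up}}+\underbrace{d_cT}_{\text{client side}}+\underbrace{q\sqrt k\,T}_{\text{server side}}\Big)\tag{2}$$

*bits. This holds even if only the bits sent by clients are counted.*

**Corollary 1.** *Assume the conditions of Theorem 2, with $M$ polynomial in $dT$. For fixed $N$, the optimal worst-case cost is*

$$\widetilde\Theta\left(qk+\Big(d_c+\min\Big\{\sqrt{qd_s},\;q\sqrt n,\;\frac{q\sigma}{\varepsilon}\Big\}\Big)\frac{L\Delta}{\varepsilon^2}\right).\tag{3}$$

*The same formula holds for every $N$ if $d_c\le q$ and $d_s\ge q\min\{n,\sigma^2/\varepsilon^2\}$.*

Indeed, $k\le k_N\le Nk$ always, and $k_N=k$ in the second case.

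**Effect of local computation.** For large $d_s$ and $n$, the server-side term is $q\sigma L\Delta/\varepsilon^3$. This is the cut width times the sample complexity of variance-reduced stochastic optimization. In the worst case, quantization, sample selection, auxiliary networks and local steps can together save at most a polylogarithmic factor on it.

**Effect of data heterogeneity.** If all clients held the same data, one of them could train alone and upload $\widetilde O(d)$ bits. Two groups of clients with different data already force linear growth in $T$.

### 4.3 COMPARISON BETWEEN FL AND SL

Let $\bar n=\min\{n,\sigma^2/\varepsilon^2\}$. Throughout this section $N$ is fixed, Corollary 1 applies and logarithms are ignored.

Table 1: Coefficient of $T$ in the communication cost.

| Method | Bits per step |
|---|---|
| FL with full gradients | $d_c+d_s$ |
| Variance-reduced SL (Algorithm 1 with split passes only) | $d_c+q\sqrt{\bar n}$ |
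| Algorithm 1 | $d_c+\min\{\sqrt{qd_s},\,q\sqrt{\bar n}\}$ |
| Lower bound for every protocol | $d_c+\min\{\sqrt{qd_s},\,q\sqrt{\bar n}\}$ |

**SL is optimal for large server models.** If $d_s\ge q\bar n$, split passes attain the lower bound, and no client ever needs the server model.

**FL is optimal for wide cuts.** If $q=d_s$, the lower bound is $dT$, which distributed gradient descent attains.

**A hybrid is optimal in between.** If $q\ll d_s\ll q\bar n$, then $\sqrt{qd_s}$ is smaller than both $d_s$ and $q\sqrt{\bar n}$. For example, take $d_s=q\sqrt{\bar n}$, $d_c\le q$ and $T\ge\bar n^{1/4}$. Algorithm 1 then saves a factor $\bar n^{1/4}$ over both pure methods.

This gain requires using both the cut width and the server size. Taking $q=d_s$ in Theorem 2 shows that no guarantee independent of $q$ improves the first row. Taking $d_s=\lceil q\bar n\rceil$ shows that no guarantee independent of $d_s$ improves the second.

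## 5 CONCLUSION

Under the conditions of Corollary 1, formula (3) gives the bit complexity of training a smooth non-convex split model, up to logarithmic factors. It identifies when FL is optimal, when SL is optimal, and when their messages should be combined.

The lower bound is a worst case over architectures, and its logarithmic exponent is not optimized. We have not determined the dependence on a growing number of clients outside the second case of Corollary 1, or the complexity when $\sigma^2<L\Delta$.

## A PROOF OF RESULTS

### A.1 BASIC TECHNICAL LEMMAS AND NOTATIONS

All proofs use normalized units. Constants in $O(\cdot)$ are absolute and, in particular, independent of dimension.

**Lemma 1** (Pinelis, 1994, Theorem 3.5). *If a martingale in a Euclidean space starts at zero and its increments have norms at most $c_i$, then its final value has norm at least $r$ with probability at most $2\exp(-r^2/(2\sum_i c_i^2))$.*

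**Lemma 2** (Gilbert–Varshamov). *For every $\ell$ there is a set $\mathcal K_\ell\subset\{\pm\ell^{-1/2}\}^\ell$ of at least $e^{\ell/8}$ points with pairwise distances at least $1$.*

*Proof.* Choose points greedily at Hamming distance at least $\ell/4$. By Hoeffding's inequality, each choice excludes at most an $e^{-\ell/8}$ fraction of the cube. ∎

**Lemma 3** (Lifting; Chattopadhyay et al., 2021, Theorem 1.2). *There is an absolute constant $c$ with the following property. Let $\mathcal S$ be a search problem on $\{0,1\}^\nu$, and let $b\ge\max\{48,c\log\nu\}$. Suppose that every randomized decision tree solving $\mathcal S$ with error at most $1/2$ has depth at least $Q$. Give Alice $A_1,\dots,A_\nu\in\{0,1\}^b$ and Bob $B_1,\dots,B_\nu\in\{0,1\}^b$. Then solving $\mathcal S$ on the input $(\langle A_i,B_i\rangle\bmod2)_i$, with public coins and error at most $1/3$, takes $\Omega((Q-O(1))b)$ bits.*

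This is the inner-product case of the cited theorem. The discrepancy is at most $2^{-b/2}$, so the decision-tree error there is $1/3+2^{-b/16}<1/2$.

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\vartheta'\le2$. Define the bump

$$\beta_r(v)=\vartheta(2-\|v\|/r).$$

It equals $1$ for $\|v\|\le r$ and $0$ for $\|v\|\ge2r$. Its gradient is $O(1/r)$ and its Hessian is $O(1/r^2)$.

### A.2 PROOF OF THEOREM 1

**Rounding.** Gradients are evaluated only at iterates of norm at most $\lceil11T\rceil/4\le3T$. Round every transmitted vector to Euclidean accuracy $\delta\le1$. By Assumptions 1 and 3, each computed gradient average then has error $O(M^2\delta)$.

Choose $\delta$ so that this error is at most $1/(16\tau)$. This takes $O(\log(NdTM))$ bits per number. Each $v^t$ combines fewer than $2\tau$ averages, so rounding changes it by at most $1/8$.

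**Sampling error.** The first two refresh rules have no sampling error. For the third, Lemma 1 bounds the probability of an error above $1/16$ by $2e^{-b_0/(512\sigma^2)}$.

The sampling error accumulated since the last refresh is a martingale with at most $\tau b_1$ increments. Consecutive iterates are at distance $1/4$, so each increment has norm at most $1/(2b_1)$. This error therefore exceeds $1/16$ with probability at most $2e^{-b_1/(128\tau)}$.

There are at most $12T$ iterations. With probability at least $1-48/150>2/3$, we thus have $\|v^t-\nabla f(x^t)\|\le1/4$ at all of them.

**Descent.** On this event, any output has gradient norm at most $1$. If the algorithm does not stop at step $t$, then $\langle\nabla f(x^t),v^t/\|v^t\|\rangle\ge1/2$. Smoothness gives

$$f(x^{t+1})\le f(x^t)-\tfrac18+\tfrac1{32}=f(x^t)-\tfrac3{32}.$$

This can happen at most $32T/3<11T$ times, so the algorithm stops.

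**Cost.** There are at most $1+12T/\tau$ refreshes, each costing $\widetilde O(qk_N+Nd_c)$ bits. Every other step costs $\widetilde O(q\tau+Nd_c)$ bits. Summing gives the bound.

If $d_c\le q$, the client-side traffic is dominated by the activations in a split pass, and by $Nd_s$ in a federated refresh. ∎

### A.3 PROOF OF THEOREM 2

We construct a low-dimensional function whose stationary points reveal the last of a long sequence of secret keys (Steps 1–2). We express it through hidden bits and show that finding this key needs much communication (Steps 3–4). We then realize it as a split model (Steps 5–6) and choose the parameters (Step 7).

"Polylogarithmic" means at most $\mathcal L^{O(1)}$, with an absolute exponent that does not depend on $C$. Fix $m=\lceil8\ln(10dT)\rceil$. A *key* is an element of $\mathcal K_m$, and $|\mathcal K_m|\ge10dT$.

#### Step 1. Locks

A lock has a clock that can advance only while certain registers hold the correct keys. Each next key is obtained by opening a smaller lock.

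For a key $\gamma$ and $v\in\mathbb R^m$, define two bumps and a *guide*:

$$\mathsf n_\gamma(v)=\beta_{1/16}(v-\gamma),\qquad \mathsf e_\gamma(v)=\beta_{1/8}(v-\gamma),\qquad \mathsf g_\gamma(v)=16\big(50-\|v-\gamma\|^2\big)\beta_3(v).$$

They have the following properties.

- We have $0\le\mathsf g_\gamma\le800$, and $\mathsf n_\gamma>0$ implies $\mathsf e_\gamma=1$.
- For $\|v\|\le3$, all three are nondecreasing as $v$ moves straight toward $\gamma$. The guide increases at rate $32\|v-\gamma\|$.
- For $\|v\|\ge2$, the bumps vanish near $v$, and the guide is radially nonincreasing.

For an integer $W\ge2$, define the clock functions

$$\pi_0(s)=1-\vartheta(s),\qquad \pi_t(s)=\vartheta(s-t+1)-\vartheta(s-t)\quad(0<t<W),\qquad \pi_W(s)=\vartheta(s-W+1),$$

$$\chi_t(s)=\vartheta(2(s-t)+3)\,\vartheta(2(t-s)+1)\qquad(0\le t\le W).$$

In $\chi_0$ the first factor is omitted, and in $\chi_W$ the second is omitted.

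The $\pi_t$ are nonnegative and sum to $1$. For $0<t<W$, the window $\chi_t$ equals $1$ on $[t-1,t]$ and vanishes outside $(t-\frac32,t+\frac12)$. Also $\chi_0=1$ on $(-\infty,0]$ and $\chi_W=1$ on $[W-1,\infty)$. At most two windows are nonzero at any $s$, and $|\chi_t'|\le4$.

Let $\rho(s)=\int_{-\infty}^s\vartheta(z+3)\vartheta(W+1-z)\,dz$, and put

$$U(s)=\rho(s)+W+4,\qquad D(s)=\rho(W-s).$$

Then $0\le D\le U\le2W+8$ and $D'\le0\le U'$. Moreover:

- $U'=1$ on $[-2,W]$, and $U'=0$ on $[W+1,\infty)$;
- $D'=-1$ on $[0,W+2]$, and $D'=0$ on $(-\infty,-1]$.

Set $C_0=140000$ and $H_0=4C_0$. A *lock of height $H$* is a pair of functions $(\Lambda,\Theta)$, defined recursively. If $H<H_0$, it is trivial: it has no variables, $\Lambda=0$ and $\Theta=1$.

Otherwise let $W=\lfloor\sqrt{H/C_0}\rfloor$, so that $W\ge2$ and $H\le4C_0W^2$. The lock has keys $\gamma_0,\dots,\gamma_W$ and sub-locks $(\Lambda_t,\Theta_t)$ of height $W$ for $1\le t\le W$. Each sub-lock has its own keys. The variables are

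$$u=(Ws,\;Wv^0,\;Wv^1,\;Wv^2,\;u^0,\;u^1).$$

Here $s\in\mathbb R$ is the *clock*, the $v^i\in\mathbb R^m$ are *registers*, and $W$ is their *scale*. Sub-lock $t$ is evaluated at $u^{t\bmod2}$. Gradients are taken with respect to $u$.

Write $\mathsf n_t,\mathsf e_t,\mathsf g_t$ for the three functions of the key $\gamma_t$, evaluated at $v^{t\bmod3}$. Define

$$\begin{aligned}\Lambda={}&13000\,W\Big[D+(U-D)\sum_{t=0}^W\pi_t\mathsf n_t\Big]+W\chi_0\mathsf g_0\\&+\sum_{t=1}^W\chi_t\Big[\mathsf e_{t-1}\big(\Lambda_t+W\Theta_t\mathsf g_t\big)+W\mathsf e_t\mathsf g_{t-1}\Big],\qquad\quad\Theta=\pi_W\mathsf n_W.\end{aligned}\tag{4}$$

By induction, $0\le\Theta\le1$ and $0\le\Lambda\le H$. Indeed, each window multiplies a quantity in $[0,1601W]$, so

$$\Lambda\le13000W(2W+8)+3202W\le C_0W^2.$$

Fix a top lock of height $H$ with $H_0\le H\le T$. Each level has height at most the square root of the previous one. The number $K$ of nontrivial levels is therefore at most $\log_2\log_2H$, and $\dim u\le2^K(3m+1)$ is polylogarithmic.

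Define the *length* by $J(H)=W\,J(W)$, with length $1$ for a trivial lock. Since $J(H)/H=(W^2/H)\,J(W)/W$, the top lock has length $J$ with

$$H/(4C_0)^{K+1}\le J\le H.\tag{5}$$

The factor $(4C_0)^{K+1}$ is polylogarithmic.

#### Step 2. Stationary points reveal the last key

Let $\Omega$ be the set on which every register, at every level, has norm at most $3$, and every clock lies in its own interval $[-2,W+2]$.

**Lemma 4.** *If $u\in\Omega$, $\lambda\ge0$ and $\|\nabla(\Lambda+\lambda\Theta)(u)\|\le1$, then $\Theta(u)=1$.*

*Proof.* We use induction. The trivial lock needs no argument.

Let $t_0\in\{0,\dots,W\}$ be nearest to $s$. Only the keys $t_0-1,t_0,t_0+1$ and the sub-locks $t_0,t_0+1$ can have nonzero clock coefficients. Hence each register serves at most one key, and each $u^i$ serves at most one sub-lock.

All factors in (4) are nonnegative. Moving a register toward its key therefore decreases no term of $\Lambda+\lambda\Theta$. If $\mathsf g_t$ appears with coefficient at least $W$, the directional derivative in $u$ is at least $32\|v^{t\bmod3}-\gamma_t\|$. This distance is then at most $1/32$, so

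$$\mathsf g_t\text{ has coefficient at least }W\quad\Longrightarrow\quad\mathsf n_t=\mathsf e_t=1.\tag{6}$$

Suppose $t\ge1$ and $\chi_t(s)=1$.

- If $\mathsf e_{t-1}=1$, the gradient in $u^{t\bmod2}$ is that of $\Lambda_t+W\mathsf g_t\Theta_t$. By induction $\Theta_t=1$, and (6) gives $\mathsf n_t=\mathsf e_t=1$.
- If $\mathsf e_t=1$, then (6) gives $\mathsf n_{t-1}=\mathsf e_{t-1}=1$.

Since $\mathsf n>0$ implies $\mathsf e=1$, we obtain $\mathsf n_{t-1}=\mathsf n_t\in\{0,1\}$.

For $s>0$, apply this with $t=\min\{\lceil s\rceil,W\}$. All functions $\pi_j$ other than $\pi_{t-1},\pi_t$ vanish at $s$ together with their derivatives. For $s\le0$, (6) gives $\mathsf n_0=1$. Thus $\nu=\sum_t\pi_t\mathsf n_t$ lies in $\{0,1\}$, $\partial_s\nu=0$, and $\nu=0$ implies $s>0$.

Differentiating (4) in $s$ now gives

$$\partial_s(\Lambda+\lambda\Theta)=13000W\big[(1-\nu)D'+\nu U'\big]+\lambda\pi_W'\mathsf n_W+\mathcal E,$$

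where $|\mathcal E|\le2\cdot4\cdot1601W=12808W$. By hypothesis, the left side has absolute value at most $W$.

If $\nu=0$, then $D'=-1$ and $\pi_W'\mathsf n_W=0$, so the right side is at most $-192W$. If $\nu=1$ and $s\le W$, then $U'=1$ and $\pi_W'\ge0$, so it is at least $192W$. Both cases are impossible. Hence $\nu=1$ and $s>W$, which gives $\Theta=1$. ∎

To remove the restriction to $\Omega$, sum over the variables at all levels and define

$$V(u)=\sum_{\text{clocks}}W^2\operatorname{dist}(s,[-1,W+1])^2+\sum_{\text{registers}}W^2(\|v\|-2)_+^2,\qquad F=V-\Lambda.$$

The function $V$ is the squared distance to a convex set containing $0$. It is $2$-smooth and does not depend on the keys.

**Lemma 5.** *If $\|\nabla F(u)\|\le1$, then the last key $\gamma_W$ of the top lock is the unique element of $\mathcal K_m$ nearest to the register $v^{W\bmod3}$.*

*Proof.* Consider a clock or register whose penalty in $V$ is positive, and move it outward.

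In a lock that owns this variable, $\Theta$ has derivative zero and $\Lambda$ has nonpositive derivative. For a register, this follows from the third property in Step 1. For a clock, all $\pi_t$ and $\chi_t$ are locally constant. We have $D'=0\le U'$ at the left end and $D'\le0=U'$ at the right end.

Both conclusions pass to every ancestor lock. Its $\Lambda$ is nondecreasing in each $\Lambda_t$, and its $\Theta$ does not involve sub-locks. Hence $\langle\nabla V,\nabla\Lambda\rangle\le0$, and

$$\|\nabla V\|^2+\|\nabla\Lambda\|^2\le\|\nabla F\|^2\le1.$$

The bound on $\nabla V$ puts $u$ in $\Omega$. Lemma 4 then gives $\Theta=1$, so the register is within $1/8$ of $\gamma_W$. ∎

#### Step 3. Expansion in hidden bits

Expand every $\Lambda_t$ in (4) recursively. Each resulting *term* is a product of factors $\chi_t\mathsf e_{t-1}$ along a path of ancestors, times one of five kinds of summand:

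$$13000WD,\qquad 13000W(U-D)\pi_t\mathsf n_t,\qquad W\chi_0\mathsf g_0,\qquad W\chi_t\mathsf e_{t-1}\Theta_t\mathsf g_t,\qquad W\chi_t\mathsf e_t\mathsf g_{t-1}.$$

In the fourth kind, $\Theta_t$ is either $1$ or a clock function times a bump of the sub-lock. Call a term *costly* if it is of the fourth kind and its sub-lock is trivial. There are at most $6KH$ terms, each with at most $K+1$ bumps and at most one guide.

A guide is affine in its key. With $\zeta_0=1$ and $\zeta_i=\mathbf 1[\text{coordinate }i\text{ of }\gamma\text{ is positive}]$, we have

$$\mathsf g_\gamma=\sum_{i=0}^m\zeta_i\,\mathsf g^{(i)}.$$

Here $\mathsf g^{(0)}$ is the guide of the all-negative vector, and $\mathsf g^{(i)}(v)=64\beta_3(v)v_i/\sqrt m$ for $i\ge1$.

An *index* $j$ consists of a term, a candidate key for each of its bumps, and a number $i\in\{0,\dots,m\}$. Only $i=0$ is used if the term has no guide. Let $\psi_j$ be the term with its bumps centered at the candidates and its guide, if any, replaced by $\mathsf g^{(i)}$. Put

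$$\theta_j=\zeta_i\cdot\mathbf 1[\text{all candidates are the true keys}].$$

Then $\psi_j$ does not depend on the true keys, and

$$F=V-\sum_j\theta_j\psi_j.\tag{7}$$

There are at most $6KH(m+1)2^{m(K+1)}$ indices. The logarithm of this number is polylogarithmic.

**Lemma 6.** *The indices can be divided into a polylogarithmic number $R$ of classes, with scales $1\le w_r\le\sqrt H$, such that the following hold.*

1. *In class $r$, $|\psi_j|=O(w_r^2)$, $\|\nabla\psi_j\|=O(Kw_r)$ and $\|\nabla^2\psi_j\|=O(K^2)$.*
2. *Each $\psi_j$ is supported in a closed convex set $S_j$. Distinct sets in class $r$ are at distance at least $w_r/2$.*
3. *In each class, either all indices are costly or none is. Costly classes have $w_r<H_0$.*

*Proof.* Group the indices by depth, kind, $i$, and the residues modulo $6$ of all step numbers $t$ in the term. This gives $R\le5K6^K(m+1)$. Indices in one class use the same variables, because residues modulo $6$ determine residues modulo $2$ and $3$. Let $w_r$ be the smallest scale among these variables. Claim 3 follows from the definition of a costly term.

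Each $\psi_j$ is $O(w_r^2)$ times a product of $O(K)$ factors. Every factor is bounded by $1$ and has $O(1)$ first and second derivatives in its clock or register. For the fourth kind with a nontrivial sub-lock, this uses $W\le4C_0w_r^2$. The product rule gives claim 1.

Define $S_j$ by restricting each bump's register to the ball of radius $1/4$ around its candidate. Also restrict each clock with step number $t$ to $[t-2,t+1]$, extended to $-\infty$ if $t=0$ and to $+\infty$ if $t=W$.

Two indices in one class differ in a step number or in a candidate. In the first case their intervals are at least $3$ apart. In the second their balls are at least $1/2$ apart. Multiplying by the scale gives claim 2. ∎

#### Step 4. A hard two-party problem

Let $1\le p\le d$ be an integer. Fix a polylogarithmic integer $b$ that satisfies the hypothesis of Lemma 3 for $d$ times the number of indices.

For every index $j$, Alice holds a binary string $A_j$ and Bob holds a binary string $B_j$. Their length is $pb$ if $j$ is costly and $b$ otherwise. Set $\theta_j=\langle A_j,B_j\rangle\bmod2$. Whenever $\theta$ arises from a choice of keys, the parties must output the last key of the top lock. On other inputs any output is allowed.

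**Lemma 7.** *If $p$ exceeds a sufficiently large absolute constant, solving this problem with error $1/3$ takes $\Omega(pbJ)$ bits.*

*Proof.* Split the long strings into $p$ pieces of length $b$. The problem then has the form in Lemma 3. In the underlying search problem, each costly bit is the XOR of $p$ input bits, its *shares*. We show that a decision tree of depth less than $pJ$ succeeds with probability at most $1/10$, when the keys are independent and uniform and the shares are uniform given their XOR.

Assign ranks to the keys as follows. The top lock starts at rank $0$. If a lock starts at rank $r_0$ and its sub-locks have length $J'$, then $\gamma_t$ has rank $r_0+tJ'$, and sub-lock $t$ starts at $r_0+(t-1)J'$. The requested key has rank $J$.

The rank of a term is the largest rank of its bump keys, or $0$ if it has none. The three kinds of term with a guide satisfy:

> (∗) The guide key's rank is at most the term's rank, except in a costly term, where it is larger by one.

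For the third kind, the first key has the rank of the parent's bump key, or rank $0$ at the top. For the fourth, the last key of a nontrivial sub-lock $t$ has the rank of $\gamma_t$, while a trivial sub-lock has $J'=1$. For the fifth, the guide points backward.

Any $p-1$ shares of a bit are uniform and independent of the keys. The tree can therefore be simulated by a randomized procedure that reads fewer than $pJ$ bits of $\theta$, at most $J-1$ of them costly. Fix its coins.

Consider a modified run. Let $i$ count the costly reads made so far. Answer the next read by $0$ if its term has rank greater than $i$, and truthfully otherwise. By (∗), the event of seeing any given history depends only on keys of rank at most the count $i$ for that history. Given the history, keys of higher rank are still uniform.

A modified answer is wrong only if a candidate matches such a key. This has probability at most $1/|\mathcal K_m|$ per read. Since $i\le J-1$ throughout, the modified run outputs the requested key with probability at most $1/|\mathcal K_m|$. The true run thus succeeds with probability at most $pJ/|\mathcal K_m|\le1/10$.

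Averaging extends this to randomized trees. Lemma 3 with $Q=pJ$ completes the proof. ∎

#### Step 5. Decoding the hidden bits on the server

For class $r$, let $\ell_r=8pb$ if the class is costly and $\ell_r=8b$ otherwise. By Lemma 2, we can fix an injection $E:\{0,1\}^{\ell_r/8}\to\mathcal K_{\ell_r}$. Take

$$x_c=u,\qquad x_s=(w_ry_r)_{r\le R},\qquad y_r\in\mathbb R^{2\ell_r}.$$

For $j$ in class $r$, put $\phi_j(u)=\vartheta\big(2-10\operatorname{dist}(u,S_j)/w_r\big)$. This equals $1$ on $S_j$, and the $\phi_j$ in one class have disjoint supports.

The squared distance to a closed convex set is $2$-smooth, and $\phi_j$ is a smooth function of it. Hence $\nabla\phi_j$ is $O(1/w_r)$ in norm and is $O(1/w_r^2)$-Lipschitz.

Summing over class $r$, define

$$\Psi_r=\sum_j\psi_j,\qquad\Phi_r=\sum_j\phi_j^2,\qquad\omega_r=\sum_j\phi_j\cdot\big(E(A_j),E(B_j)\big).$$

Only $\omega_r$ depends on the inputs. Alice knows its first half and Bob its second. Also $\frac12\|\omega_r\|^2=\Phi_r\le1$.

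The public decoder is

$$I_r(y)=\sum_{A,B}\big(\langle A,B\rangle\bmod2\big)\,\beta_{1/8}\big(y-(E(A),E(B))\big).$$

Its bumps have disjoint supports, so it has $O(1)$ value, gradient and Hessian. Its gradient vanishes at each codeword pair.

Finally, let $\operatorname{cl}(y)=y\beta_\varrho(y)$. This map has a Lipschitz constant $c_1\ge1$ that is independent of $\varrho$, and we take $\varrho=6c_1$. Then $\operatorname{cl}$ and its first two derivatives are $O(1)$. For a sufficiently large absolute constant $\mu$, define

$$f(x)=V(u)+\sum_{r=1}^R\Big[-\Psi_r(u)I_r(y_r)+\mu w_r^2\Big(\tfrac12\|y_r\|^2-\langle\operatorname{cl}(y_r),\omega_r(u)\rangle+\Phi_r(u)\Big)\Big].\tag{8}$$

By Lemma 6 and the product rule, $f$ is $L_0$-smooth in $x$ with $L_0=O(RK^2)$. Each bracket is at least $-O(w_r^2)$ everywhere and at most $O(w_r^2)$ at the origin. Hence $f(0)-\inf f=O(RH)$.

**Lemma 8.** *With $F$ given by (7), $\|\nabla F(u)\|\le(1+L_0)\|\nabla f(u,x_s)\|$ for all $u$ and $x_s$.*

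*Proof.* Fix a class and omit its subscript. The $y$-gradient of $\frac12\|y\|^2-\langle\operatorname{cl}(y),\omega\rangle$ equals $y-\omega$ for $\|y\|\le\varrho$. For $\|y\|>\varrho$, its norm is at least $\|y\|-\sqrt2c_1\ge\frac12\|y-\omega\|$.

If $\Psi(u)\ne0$, then $u\in S_j$ for some $j$, and $\omega(u)$ is a codeword pair. Then $\nabla I(\omega)=0$ and $I(\omega)=\theta_j$. In all cases,

$$\|\Psi(u)\nabla I(y)\|=O(w^2)\,\|y-\omega\|.$$

Put $x_s^*(u)=(w_r\omega_r(u))_r$. For large enough $\mu$, these estimates give

$$\|\nabla_sf(u,x_s)\|\ge\|x_s-x_s^*(u)\|.$$

At $x_s^*(u)$, the server-side gradient is zero and $f=V-\sum_j\theta_j\psi_j=F$. The chain rule gives $\nabla F(u)=\nabla_cf(u,x_s^*(u))$. By smoothness,

$$\|\nabla F(u)\|\le\|\nabla_cf(u,x_s)\|+L_0\|x_s-x_s^*(u)\|\le(1+L_0)\|\nabla f(u,x_s)\|.\qquad∎$$

#### Step 6. Passing through a narrow cut

We spread each long codeword over $\kappa$ sample types. This divides the required cut width by $\kappa$ but multiplies the smoothness constant only by $O(\sqrt\kappa)$. It is the source of the square root in (2).

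Give the first $\lfloor N/2\rfloor$ clients to Alice and the rest to Bob. Each side has at least $n_0=\lfloor N/2\rfloor n/N\ge n/3$ samples. Let $\kappa$ be an integer with $1\le\kappa\le\min\{n_0,d_s/q\}$, and set

$$p_0=\Big\lfloor\frac{q}{16Rb}\Big\rfloor,\qquad p=\kappa p_0,\qquad n_1=\Big\lfloor\frac{n_0}{\kappa}\Big\rfloor\ge\frac n{6\kappa}.$$

Since $q\ge\mathcal L^C$, the number $p_0$ exceeds any required constant and $p_0b\ge q/(32R)$. The server uses at most $16Rpb\le\kappa q\le d_s$ coordinates. Unused coordinates, here and below, have no effect on the loss.

Divide each costly codeword into $\kappa$ blocks of length $8p_0b$. Every block has norm exactly $\kappa^{-1/2}$.

There are $2\kappa$ sample types $\iota$, each consisting of a side and a block number. Each side holds $n_1$ samples of each of its types. All remaining samples have type $0$. Define $\omega_r^0=0$, and define $\omega_r^\iota$ for the other types as follows.

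- In a costly class, keep only the indicated block of that side's half of $\omega_r$, and multiply it by $n/n_1$.
- In any other class, keep that side's whole half, and multiply it by $n/(n_1\kappa)$.

Coordinates that are not kept are set to zero. The loss of a sample of type $\iota$ is (8), with $\omega_r$ replaced by $\omega_r^\iota$ in the inner product. The average of $\omega_r^\iota$ over all samples is $\omega_r$, so the average loss is exactly $f$.

These losses have the form (1). A sample consists of its type and the relevant parts of its side's codewords. Its activation consists of $u$, the type as an integer, and the retained coordinates of all $\omega_r^\iota(u)$. This takes at most

$$\dim u+1+8Rp_0b\le q$$

numbers. The function $h$ computes the public part of (8) from $u$ and $x_s$. It reads the type coordinate $z_0$ through the bumps $\beta_{1/4}(z_0-\iota)$, which select where the retained coordinates enter the inner products. The architecture does not depend on the parties' inputs.

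Each $\omega_r^\iota$ is a sum of the functions $\phi_j$ times fixed vectors. These vectors have norm at most $6\sqrt\kappa$ in costly classes and at most $6$ in the others. Consider the term $\mu w_r^2\langle\operatorname{cl}(y_r),\omega_r^\iota\rangle$.

- In a costly class, $w_r<H_0$, so its smoothness constant and gradient norm are $O(\sqrt\kappa)$.
- In any other class, its smoothness constant is $O(1)$ and its gradient norm is $O(w_r)=O(\sqrt H)$.

All other terms are common to all samples. Together with Step 5, this gives a polylogarithmic $P\ge2$, which can be chosen independently of $H$ and $\kappa$, such that:

1. every sample loss is $P\sqrt\kappa$-smooth;
2. $f(0)-\inf f\le PH$;
3. every sample gradient is within $P(\sqrt\kappa+\sqrt H)$ of $\nabla f$;
4. $\|\nabla f\|\le1/P$ implies $\|\nabla F(u)\|\le1$.

These four properties hold for all inputs of Alice and Bob.

#### Step 7. Choosing the parameters

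**Server-side term.** Set

$$\kappa=\max\Big\{1,\Big\lfloor\frac k{4P^4}\Big\rfloor\Big\},\qquad H=\frac{T}{4P^4\sqrt\kappa},\qquad\lambda=P^2\sqrt\kappa.$$

This $\kappa$ is admissible in Step 6, and $\kappa\ge k/(8P^4)$. If $H<H_0$, then $q\sqrt k\,T$ is at most a polylogarithmic factor times $qk$, and the start-up bound below suffices. So assume $H\ge H_0$, and use the losses

$$\tilde f(x;\xi)=P\lambda\,f(x/\lambda;\xi).$$

They are $1$-smooth, and their initial gap is at most $P^4\sqrt\kappa H\le T$. Their gradient deviation is at most $P^2(\sqrt\kappa+\sqrt H)\le\sigma$, because $k\le\sigma^2$ and $4P^4\le T\le\sigma^2$.

On the region in Assumption 3, the formulas above bound the activation, its Jacobian, the gradient of $h$ and its Lipschitz constant by a fixed polynomial in $dT$. Thus Assumptions 1–3 hold.

Take any successful protocol. Alice and Bob simulate their clients and announce the bits those clients send. Both can then simulate the server using public randomness, so no downlink bits are needed.

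By property 4 and Lemma 5, a point with $\|\nabla\tilde f\|\le1$ reveals the last key whenever $\theta$ arises from keys. By Lemma 7 and (5), the clients send at least

$$\Omega(pbJ)\ \ge\ \frac{\kappa qH}{\mathcal L^{O(1)}}\ \ge\ \frac{q\sqrt k\,T}{\mathcal L^{O(1)}}$$

bits.

**Client-side term.** Use the same losses with $\kappa=1$, $H=T/(4P^4)\ge H_0$ and $p=\lfloor d_c/(32Rb)\rfloor$. This time place all variables on the client side. They fit because $\dim u+16Rpb\le d_c$.

Let the activation be the scalar sample loss, and let $h$ return it. Properties 1–4 and the simulation are unchanged. They give the bound $\Omega(pbJ)\ge d_cT/\mathcal L^{O(1)}$.

**Start-up term.** Let $\kappa=\max\{1,\lfloor k/81\rfloor\}$, $\ell=\kappa(q-1)$ and $n_1=\lfloor n/\kappa\rfloor$. Choose a secret $\alpha\in\mathcal K_\ell$ and divide it into $\kappa$ equal blocks $\alpha_{(i)}$.

Let $y\in\mathbb R^\ell$ be the server variable. For each $i$, let $n_1$ samples have activation $(i,\alpha_{(i)})$ and loss

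$$\tfrac12\|y\|^2-\frac{3n}{n_1}\langle y_{(i)},\alpha_{(i)}\rangle.$$

The remaining samples have activation $0$ and loss $\frac12\|y\|^2$. The block number is read through bumps as in Step 6.

The average loss is $\frac12\|y\|^2-3\langle y,\alpha\rangle$. The losses are $1$-smooth, the gap is $9/2\le T$, and the gradient deviation is at most $9\sqrt\kappa\le\sigma$. Assumption 3 holds as before.

A successful output is within distance $1$ of $3\alpha$, and therefore determines $\alpha$. For fixed coins, $Q$ client bits allow at most $2^Q$ outputs. Taking $\alpha$ uniform gives $2^Q\ge\frac23e^{\ell/8}$, so $Q=\Omega(qk)$.

Finally, choose the architecture that gives the largest of the three bounds. For a sufficiently large absolute constant $C$, this proves (2). ∎
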